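# On the delay tails of uncapped classes under multiclass processor sharing and random order scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server is shared by several customer classes with Poisson arrivals and a common exponential service requirement. The multiclass processor sharing (MPS) and random order service (MROS) policies give each class a weight and a cap on the number of its customers that compete for the server. Their sojourn and waiting time tails are known to be proportional. We ask how this common tail depends on the caps, and answer the question for every class whose own cap is infinite. The decay rate is the value of an explicit concave program. It does not depend on the capped classes until their total weight crosses a threshold. We obtain exact asymptotics, up to a positive constant, below the threshold, at the threshold, and in an explicit range above it. The three forms are different. When no class is capped, this extends the Pollaczek–Flatto formula to discriminatory processor sharing and discriminatory random order service with arbitrary weights.

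## 1 Introduction

Avrachenkov and Bodas [1] introduced the policies MPS$(\bar\alpha)$ and MROS$(\bar\alpha)$. In both, only the first $\alpha_j$ customers of Class $j$ compete for the server, each with weight $p_j$. If all caps $\alpha_j$ are infinite, these policies are discriminatory processor sharing (DPS) and discriminatory random order service (DROS). If all caps equal one, they are generalized processor sharing (GPS) and weighted fair queueing. Let $S_i$ be the stationary Class $i$ sojourn time under MPS and $W_i$ the stationary waiting time under MROS. Under the assumptions listed below, Theorem 1 of [1] states that
$$P(W_i>t)=\rho\,P(S_i>t). \tag{1}$$

Identity (1) does not say what the two tails are. For one class without a cap, Pollaczek [15] and Flatto [7] showed that
$$P(W>t)\sim C\,t^{-5/6}\exp\Big(-(\sqrt\mu-\sqrt\Lambda)^2t-3(\pi/2)^{2/3}(\Lambda\mu)^{1/6}t^{1/3}\Big). \tag{2}$$
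This carries over to processor sharing by [4, 5]. See [9, 19] for other analyses of that model. Logarithmic asymptotics with light-tailed service were obtained by Mandjes and Zwart [11] for processor sharing, by Egorova, Mandjes and Zwart [6] for DPS, and by Nair, Wierman and Zwart [12] for one class with a finite cap. For GPS, see [17, 18]. To our knowledge, no counterpart of (2) is known for unequal weights, and the tails for vectors $\bar\alpha$ with both finite and infinite entries have not been studied.

Such mixed vectors raise a natural question. A large population of uncapped customers starves the capped classes, so the latter seem irrelevant to a long delay of an uncapped customer. Yet as the caps grow the policy approaches DPS, where every class affects the decay rate. When do the capped classes start to matter?

We show that there is a sharp threshold. Let $\rho_0$ be the load of the uncapped classes, and let $K$ be the sum of $p_j\alpha_j$ over the capped classes. An uncapped Class $i$ has the same decay rate as in the system without the capped classes if and only if
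$$\frac{K}{K+p_i}\le\sqrt{\rho_0}.$$
The arrival rates of the capped classes do not enter this condition. Under strict inequality the tail has the form (2), with a class-dependent coefficient of $t^{1/3}$. Under equality the term in $t^{1/3}$ disappears and the power of $t$ depends on the weights. Just beyond the threshold the tail is asymptotically a pure exponential.

*Organization:* Section 2 describes the model. Section 3 finds the decay rate of every uncapped class. Section 4 gives the exact asymptotics, using a transform analysis that is carried out in Section 5.

*Notation:* There are $N$ classes, with arrival rates $\lambda_j>0$, weights $p_j>0$ and caps $\alpha_j\in\{1,2,\dots,\infty\}$. We put $\Lambda=\sum_j\lambda_j$, $\rho_j=\lambda_j/\mu$ and $\rho=\Lambda/\mu$. The letter $C$ denotes a positive constant that may change from line to line, and $\mathrm i=\sqrt{-1}$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

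*Assumptions:* The arrival processes are independent and Poisson. Service requirements are independent and exponential, with the same rate $\mu>\Lambda$ for all classes. At least one cap is infinite.

## 2 Capped and uncapped classes

In state $n=(n_1,\dots,n_N)$, the MPS server works on the first $\beta_j=\min(n_j,\alpha_j)$ customers of Class $j$. Each of them receives the fraction $p_j/\sum_kp_k\beta_k$ of the capacity. MROS serves one customer at a time and uses these fractions, computed from the waiting customers, as selection probabilities. By (1) it suffices to study MPS.

Let $U=\{j:\alpha_j=\infty\}$ and let $F$ be the set of the other classes. We use the index $0$ for the aggregate of $U$, so that
$$n_0=\sum_{j\in U}n_j,\qquad \lambda_0=\sum_{j\in U}\lambda_j,\qquad \rho_0=\lambda_0/\mu,\qquad J=\{0\}\cup F.$$
Put $w_j=p_j\alpha_j$ for $j\in F$, and $K=\sum_{j\in F}w_j$. Define
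$$r=\sqrt{\rho_0},\qquad \nu=\sqrt{\lambda_0\mu},\qquad \gamma_0=(\sqrt\mu-\sqrt{\lambda_0})^2,\qquad p_*=\frac{\lambda_0}{\sum_{j\in U}\lambda_j/p_j},$$
and, for $i\in U$,
$$m_i=\frac{p_i+K}{p_*},\qquad \kappa_i=\frac{p_i+K-K/r}{p_*}.$$
The threshold of the introduction is $\kappa_i=0$. Scaling all weights by a constant does not change the policy. In the proofs we therefore assume $p_*=1$, fix $i\in U$, and write $m=p_i+K$ and $\kappa=m-K/r$.

Tag a Class $i$ customer and let $n$ count the other customers. With $D=p_i+\sum_{j=1}^Np_j\beta_j$, the process killed at the tagged departure has generator
$$Qf(n)=\sum_{j=1}^N\lambda_jf(n+e_j)+\frac{\mu}{D}\sum_{j=1}^Np_j\beta_jf(n-e_j)-(\Lambda+\mu)f(n).$$
Let $\Pi$ be the stationary law of the MPS system. Since arrivals are Poisson,
$$P(S_i>t)=\sum_n\Pi(n)u_t(n),\qquad u_t=e^{tQ}1. \tag{3}$$
All functions to which we apply generators grow at most geometrically. The generators are bounded operators on the corresponding weighted spaces.

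For a positive vector $\bar z=(z_j)_{j\in J}$ and $f(n)=\prod_{j\in J}z_j^{n_j}$, substitution gives
$$Qf=-(\Gamma(\bar z)+V)f, \tag{4}$$
where
$$\Gamma(\bar z)=\mu\Big(1-\frac1{z_0}\Big)-\sum_{j\in J}\lambda_j(z_j-1),\qquad V(n)=\frac{\mu}{z_0D}\Big[p_i-\sum_{j\in F}p_j\beta_j\Big(\frac{z_0}{z_j}-1\Big)\Big].$$
In particular, $V\ge0$ whenever
$$z_j\le z_0\ \ (j\in F)\qquad\text{and}\qquad \sum_{j\in F}w_j\Big(\frac{z_0}{z_j}-1\Big)\le p_i. \tag{5}$$

We shall also use the *saturated system*, in which the capped classes are replaced by permanent customers of total weight $K$. With $D^*=m+\sum_{j\in U}p_jn_j$, its killed generator is
$$Q^*f(n)=\sum_{j\in U}\lambda_jf(n+e_j)+\frac{\mu}{D^*}\Big[Kf(n)+\sum_{j\in U}p_jn_jf(n-e_j)\Big]-(\lambda_0+\mu)f(n).$$
We write $u^*_t=e^{tQ^*}1$.

**Remark 1.** Processor sharing with permanent customers is a classical model [3]. With one uncapped class, $Q^*$ is a birth and death operator associated with Pollaczek polynomials; see [9] for $K=0$. The sign change of $\kappa$ then parallels the passage from a repulsive to an attractive Coulomb potential, where discrete spectrum appears [2]. Our proofs do not use orthogonal polynomials and allow any number of classes.

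## 3 The decay rate of an uncapped class

**Theorem 1.** *For $i\in U$,*
$$\lim_{t\to\infty}-\frac1t\log P(S_i>t)=\gamma_i:=\max\{\Gamma(\bar z):\ z_j\ge1\text{ for all }j\in J,\text{ and (5) holds}\}.$$
*Moreover $(\sqrt\mu-\sqrt\Lambda)^2\le\gamma_i\le\gamma_0$, and $\gamma_i=\gamma_0$ if and only if $\kappa_i\ge0$.*

*Proof.* The maximum is attained, because $\Gamma\to-\infty$ as $z_0\to\infty$. The choice $z_j\equiv\rho^{-1/2}$ gives the lower bound on $\gamma_i$. If all $z_j\ge1$, then $\Gamma\le\gamma_0$, with equality only for $z_0=1/r$ and $z_j=1$, $j\in F$. That point satisfies (5) exactly when $\kappa\ge0$. This proves the last sentence.

Let $\bar z$ be a maximizer and $f=\prod_Jz_j^{n_j}$. Since $\gamma_i>0$, we have $z_0>1$. In the variables $1/z_j$ the function $\Gamma/\mu$ is concave, and the constraints are linear:
$$\sum_{j\in F} w_j/z_j\le m/z_0,\qquad 1/z_0\le1/z_j,\qquad 1/z_j\le1 .$$
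Let $c,a_j,b_j\ge0$ be their Kuhn–Tucker multipliers. Then
$$\rho_jz_j^2-b_j=cw_j-a_j\quad(j\in F),\qquad \rho_0z_0^2+cm-\sum_{j\in F}a_j=1,$$
and $a_jb_j=0$ because $z_0>1$. Hence the numbers $g_0=\rho_0z_0^2$ and $g_j=\min(\rho_jz_j^2,cw_j)$, $j\in F$, satisfy
$$\sum_{j\in J}g_j+cp_i=1,\qquad z_j>1\Rightarrow g_j=\rho_jz_j^2,\qquad z_j<z_0\Rightarrow g_j=cw_j. \tag{6}$$

We first bound the tail from below. Let $\tilde P$ be the law of the unkilled chain, started at $0$, with arrival rates $\lambda_jz_j$ and departure rates $\mu p_j\beta_j/(z_jD)$. Here $z_j=z_0$ for $j\in U$. By (4) and the Feynman–Kac formula,
$$u_t(0)=e^{-\gamma_it}\,\tilde E\exp\Big(-\log f(n(t))-\int_0^tV(n(\tau))\,d\tau\Big). \tag{7}$$
We claim that the exponent inside the expectation is $o(t)$ almost surely.

Put $\varphi_j=p_j\beta_j/D$ for $j\in F$ and $\varphi_0=\sum_Up_jn_j/D$. The strong law for martingales gives, almost surely,
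$$n_j(t)=\lambda_jz_jt-\frac{\mu}{z_j}\int_0^t\varphi_j+o(t),\qquad j\in J.$$
Fix such a path. Every sequence $t\to\infty$ has a subsequence along which $t^{-1}\int_0^{\tau t}\varphi_j$ and $t^{-1}\int_0^{\tau t}D^{-1}$ converge, uniformly in $\tau\in[0,1]$, to Lipschitz functions $T_j(\tau)$ and $Y(\tau)$. Then $n_j(\tau t)/t$ converges uniformly to
$$X_j(\tau)=\frac{\mu}{z_j}\big(\rho_jz_j^2\tau-T_j(\tau)\big)\ge0,\qquad\text{and}\qquad \sum_{j\in J}T_j(\tau)+p_iY(\tau)=\tau .$$

Suppose that $Y'(\tau)>c$ at an interior point where all these functions are differentiable. Then $X_0(\tau)=0$, since otherwise $Y'(\tau)=0$. If $X_j(\tau)=0$, then $T_j'=\rho_jz_j^2\ge g_j$. If $j\in F$ and $X_j(\tau)>0$, then $T_j'=w_jY'\ge g_j$. By (6) this gives $\sum T_j'+p_iY'>1$, which is impossible. Hence $Y(1)\le c$.

Since $X_j\ge0$, and $T_j\le w_jY$ for $j\in F$, we get $T_j(1)\le g_j$ for all $j\in J$. By (6), all these inequalities must be equalities, and $Y(1)=c$. Therefore $t^{-1}\log f(n(t))\to\sum_J X_j(1)\log z_j=0$. Also
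$$\frac1t\int_0^tV\to\frac{\mu c}{z_0}\Big[p_i-\sum_{j\in F}w_j\Big(\frac{z_0}{z_j}-1\Big)\Big]=0$$
by complementary slackness. This proves the claim, and (3) and (7) give $P(S_i>t)\ge e^{-\gamma_it-o(t)}$.

For the upper bound, $f\ge1$ and $V\ge0$ imply $u_t\le e^{tQ}f\le e^{-\gamma_it}f$. The theorem follows from (3) if $f$ is $\Pi$-integrable, which is shown in the next lemma. ∎

The $g_j$ play the role of the dedicated service rates in the decomposition of GPS by Zhang, Towsley and Kurose [18].

**Lemma 1.** *For the maximizer $\bar z$ we have $\sum_n\Pi(n)\prod_Jz_j^{n_j}<\infty$. Also $\sum_n\Pi(n)z^{n_0}<\infty$ for $1<z<1/\rho_0$.*

*Proof.* Let $Q_\circ$ be the generator of the system without a tagged customer. Define $D_\circ=D-p_i$, and let $\varphi_j$ now denote the service shares with $D_\circ$ in place of $D$. Note that $\varphi_0\to1$ as $n_0\to\infty$, uniformly in the other coordinates. Thus $Q_\circ z^{n_0}/z^{n_0}\to(z-1)(\lambda_0-\mu/z)<0$, which gives the second assertion.

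Let $B=\{j\in J:z_j=z_0\}$ and $J^+=\{j\in J:z_j>1\}\supseteq B$. For $A\subseteq J^+$ put
$$f_A(n)=\prod_{j\in A}z_j^{n_j}\prod_{j\in B\setminus A}\zeta_A^{n_j},\qquad \zeta_\emptyset=1.$$
We claim that $\zeta_A\in[1,z_0)$, $L$ and $\varepsilon>0$ can be chosen so that
$$Q_\circ f_A\le-\varepsilon f_A\qquad\text{if }A\ne\emptyset\text{ and }\min_{j\in A}n_j\ge L. \tag{8}$$
Write $f_A=\prod_J\zeta_j^{n_j}$ and, for this proof, $a_j=1-1/\zeta_j$. Then
$$Q_\circ f_A/f_A=\mu\sum_{j\in J}a_j(\rho_j\zeta_j-\varphi_j).$$

If $0\in A$, take $\zeta_A=1$. The ratio is at most $\sum_J\lambda_j(z_j-1)-\mu\varphi_0(1-1/z_0)$, which tends to $-\gamma_i$ as $n_0\to\infty$.

If $0\notin A$, let $A'=A\cup(F\setminus B)$, so that $J\setminus A'=B\setminus A$. Put $b=\sum_{A'}w_ja_j/\sum_{A'}w_j\in(0,1-1/z_0]$, and take provisionally $1-1/\zeta_A=b$. Assume $n_j\ge\alpha_j$ for $j\in A$. For every $j\in A'$,
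$$(a_j-b)(g_j-\varphi_j)\le(a_j-b)\,w_j\,(c-1/D_\circ).$$
There are three cases:

- If $j\in A\setminus B$, the two sides are equal.
- If $j\in A\cap B$, then $a_j\ge b$, $g_j\le cw_j$ and $\varphi_j=w_j/D_\circ$.
- If $j\in A'\setminus A$, then $a_j=0$, $g_j=cw_j$ and $\varphi_j\le w_j/D_\circ$.

The right sides sum to zero by the choice of $b$. Since $\sum g_j\le1=\sum\varphi_j$, we obtain $\sum_Ja_j(g_j-\varphi_j)\le0$. By (6), $\rho_j\zeta_j<g_j$ whenever $a_j>0$. So $Q_\circ f_A/f_A$ is bounded above by a negative constant. This remains true after a slight decrease of $\zeta_A$, which makes $\zeta_A<z_0$. This proves (8).

Fix $\delta>0$ and let $\Phi=\sum_{A\subseteq J^+}M_{|A|}f_A$, where $M_{|J^+|}=1$ and the other coefficients are chosen downwards. Given $M_k,M_{k+1},\dots$, choose $T\ge1$ such that
$$M_k(\zeta_A/z_0)^T\le\delta M_{|A\cup B|}\qquad\text{whenever }|A|=k\text{ and }B\not\subseteq A,$$
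and put $M_{k-1}=M_kz_0^{T+L}/\delta$.

Suppose that $|A|=k$ and $n_j<L$ for some $j\in A$. If the coordinates of $n$ in $B\setminus A$ sum to at least $T$, then $M_kf_A\le\delta M_{|A\cup B|}f_{A\cup B}$. Otherwise $M_kf_A\le\delta M_{k-1}f_{A\setminus\{j\}}$. So each nonconstant term of $\Phi$ either satisfies (8) or is at most $\delta\Phi$.

We always have $Q_\circ f_A\le Cf_A$, with $C$ independent of $\delta$. For small $\delta$ it follows that $Q_\circ\Phi\le-\varepsilon\Phi/2+\varepsilon M_0$. Thus $E\,\Phi(n(t))$ is bounded in $t$, and $\Phi$ is $\Pi$-integrable by Fatou's lemma. Finally, $\Phi\ge f_{J^+}=\prod_Jz_j^{n_j}$. ∎

**Remark 2.** Let $N=2$, $\alpha_1=\infty$, $\alpha_2<\infty$ and $\vartheta=K/(K+p_1)$. For given $z_0$ the best choice is $z_2=\max(1,\vartheta z_0)$, and Theorem 1 gives
$$\gamma_1=\begin{cases}(\sqrt\mu-\sqrt{\lambda_1})^2,&\vartheta^2\le\rho_1,\\ (1-\vartheta)(\mu-\lambda_1/\vartheta),&\rho_1<\vartheta^2<\rho_1+\vartheta\rho_2,\\ \mu+\Lambda-2\sqrt{\mu(\lambda_1+\vartheta\lambda_2)},&\vartheta^2\ge\rho_1+\vartheta\rho_2.\end{cases}$$
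As $\alpha_2\to\infty$, this tends to the DPS rate $(\sqrt\mu-\sqrt\Lambda)^2$.

## 4 Exact asymptotics of the sojourn and waiting time tails

**Theorem 2.** *Let $i\in U$. In each of the following cases there is a constant $C_i\in(0,\infty)$ for which the stated relation holds as $t\to\infty$.*

*(a) If $\kappa_i>0$, then*
$$P(S_i>t)\sim C_i\,t^{-5/6}\exp\Big(-\gamma_0t-3\Big(\frac{\pi\kappa_i}{2}\Big)^{2/3}(\lambda_0\mu)^{1/6}\,t^{1/3}\Big).$$

*(b) If $\kappa_i=0$, then $P(S_i>t)\sim C_i\,t^{-(1+m_i)/2}e^{-\gamma_0t}$.*

*(c) If $\kappa_i<0$ and*
$$\rho_j>\frac{w_j}{p_i+K}\Big(1-\rho_0\Big(1+\frac{p_i}K\Big)^2\Big)\qquad\text{for all }j\in F, \tag{9}$$
*then $P(S_i>t)\sim C_ie^{-\gamma_it}$, with $\gamma_i=\dfrac{\mu p_i}{p_i+K}-\dfrac{\lambda_0p_i}{K}$.*

*The same relations hold for $W_i$, with $\rho C_i$ in place of $C_i$.*

The right side of (9) vanishes at $\kappa_i=0$. Thus the three cases cover a full neighbourhood of the threshold.

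*Proof.* Put $z=\min(1/r,\,1+p_i/K)$, with $z=1/r$ if $K=0$. Then $\gamma=\mu(1-1/z)-\lambda_0(z-1)$ is the claimed decay rate in all three cases. Let $\psi(t)$ be the claimed asymptotic form, without $C_i$ and with $1+t$ in place of $t$ in the power prefactor. For $0\le\tau\le t$,
$$\frac{\psi(t-\tau)}{\psi(t)}\le\frac1{\psi(\tau)}=e^{\gamma\tau+o(\tau)},\qquad \lim_{t\to\infty}\frac{\psi(t-\tau)}{\psi(t)}=e^{\gamma\tau}. \tag{10}$$
Lemma 2 below shows that, for each $z_+>z$,
$$u^*_t(n)\le Cz_+^{n_0}\psi(t),\qquad u_t^*(n)/\psi(t)\to h^*(n),\qquad h^*\not\equiv0. \tag{11}$$
We transfer this to the MPS system by showing that the capped classes stay saturated during a long sojourn.

Fix $j\in F$ and a small $\delta>0$. Put $\zeta=1/(1+\delta)$, define $z_-$ by $1/z_-=1/z+\delta w_j/m$, and let $f_\pm=z_\pm^{n_0}\zeta^{n_j}$. Denote the corresponding quantities in (4) by $\Gamma_\pm$ and $V_\pm$.

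The vector that defines $f_-$ satisfies (5), since $K+\delta w_j\le m/z_-$. Hence $V_-\ge0$. At $\delta=0$ we have $\Gamma_-=\gamma$ and
$$\frac{d\Gamma_-}{d\delta}=\lambda_j-\frac{\mu w_j}{m}(1-\rho_0z^2)>0.$$
Indeed, $\rho_0z^2=1$ in cases (a) and (b), and in case (c) the inequality is (9). Also, $\Gamma_+\to\gamma+\lambda_j(1-\zeta)$ as $z_+\downarrow z$. We can therefore choose $\delta$, then $z_+\in(z,1/\rho_0)$, and then $\varepsilon>0$, so that $\Gamma_\pm\ge\gamma+2\varepsilon$ for all $j\in F$.

Now $(Q+\gamma+\varepsilon)f_-\le-\varepsilon f_-$. Since $V_+\to0$ uniformly as $n_0\to\infty$, we also have $(Q+\gamma+\varepsilon)f_+\le Cf_-$. So $f=f_++(C/\varepsilon)f_-$ satisfies $Qf\le-(\gamma+\varepsilon)f$. Consequently
$$e^{\tau Q}\big(z_+^{n_0}\mathbf 1_{\{n_j<\alpha_j\}}\big)\le Ce^{-(\gamma+\varepsilon)\tau}z_+^{n_0}\zeta^{n_j}. \tag{12}$$

Regard $u_t^*$ as a function on the full state space. Duhamel's formula gives
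$$u_t=u_t^*+\int_0^te^{\tau Q}(Q-Q^*)u^*_{t-\tau}\,d\tau .$$
The function $(Q-Q^*)u^*_{t-\tau}$ vanishes when $n_j\ge\alpha_j$ for all $j\in F$. By (11), its modulus is at most $Cz_+^{n_0}\psi(t-\tau)$. Using (10)–(12) and dominated convergence, we find that $u_t(n)/\psi(t)$ is bounded by $Cz_+^{n_0}$ and converges to a limit $h(n)\ge0$ with
$$|h(n)-h^*(n)|\le Cz_+^{n_0}\sum_{j\in F}\zeta^{n_j}.$$
Taking the coordinates in $F$ large shows that $h\not\equiv0$. By (3) and Lemma 1, $P(S_i>t)/\psi(t)\to\sum_n\Pi(n)h(n)\in(0,\infty)$. The statement about $W_i$ follows from (1). ∎

**Lemma 2.** *The saturated system satisfies (11).*

*Proof.* As in (4),
$$Q^*z^{n_0}=-\Big(\gamma+\frac{\mu\,(p_i-K(z-1))}{zD^*}\Big)z^{n_0}. \tag{13}$$

Let $\kappa<0$. Then the fraction in (13) vanishes, and $u^*_t(n)=z^{n_0}e^{-\gamma t}\tilde E_nz^{-n_0(t)}$. The expectation refers to the chain with arrival rates $\lambda_jz$ and departure rates $\mu p_jn_j/(zD^*)$. As $n_0\to\infty$, the drift of $n_0$ tends to $\lambda_0z-\mu/z<0$. So the chain is ergodic, and (11) follows.

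Let $\kappa\ge0$. The matrix $Q^*+\lambda_0+\mu$ is nonnegative. By (13), its norm is at most $2\nu$ on the space $\mathcal B$ of functions with finite norm $\sup_nr^{n_0}|f(n)|$. Write $s=\nu\sigma-\gamma_0$. Then $\hat u(s)=(s-Q^*)^{-1}1\in\mathcal B$ is analytic for $|2+\sigma|>2$, and
$$u_t^*=\frac1{2\pi\mathrm i}\oint e^{st}\hat u(s)\,ds$$
around the excluded disc. Put
$$\Delta(a)=e^{-\pi\kappa/\sqrt a}\ \text{ if }\kappa>0,\qquad \Delta(a)=a^{(m-1)/2}\ \text{ if }\kappa=0.$$
Fix $\eta>0$. In Lemma 3 we construct a number $\sigma_0\in(0,\gamma_0/\nu)$ and functions $\Psi_n$ on $H=\{0<|\sigma|<\sigma_0,\ \operatorname{Im}\sigma\ge0\}$ with the following properties.

- **(P1)** $\Psi_n$ is continuous on $H$ and analytic in its interior, and $|\Psi_n(\sigma)|\le C(1+\eta)^{n_0}|\sigma|^{-1/2}$.
- **(P2)** $s\,\hat u(s)(n)=1-p_ir^{-n_0-1}\Psi_n(\sigma)$ for $0<\sigma<\sigma_0$.
- **(P3)** The ratio $\operatorname{Im}\Psi_n(-a)/\Delta(a)$ has modulus at most $C(1+\eta)^{n_0}$ and converges as $a\downarrow0$. Its limit is nonzero for some $n$.

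By Schwarz reflection, (P2) continues $\hat u(s)(n)$ to the disc $|\sigma|<\sigma_0$ slit along the negative axis. Choose $\sigma_1\in H$ with $\operatorname{Re}\sigma_1=-a_1<0$ and $|2+\sigma_1|>2$. Integrate over the circle $|2+\sigma|=|2+\sigma_1|$, and replace its short arc from $\bar\sigma_1$ to $\sigma_1$ by two vertical segments and the two sides of $[-a_1,0]$. By (P1), the point $0$ contributes nothing. We get
$$r^{n_0}e^{\gamma_0t}u_t^*(n)=-\frac{\mu p_i}{\pi}\int_0^{a_1}e^{-\nu at}\,\frac{\operatorname{Im}\Psi_n(-a)}{\gamma_0+\nu a}\,da+O\big((1+\eta)^{n_0}e^{-\nu a_1t}\big),$$
uniformly in $n$.

By Laplace's method, $\int_0^{a_1}e^{-\nu at}\Delta(a)\,da$ is asymptotic to a positive multiple of $e^{\gamma_0t}\psi(t)$, and its mass concentrates at $a=0$. For $\kappa>0$, the peak is at $a=(\pi\kappa/(2\nu t))^{2/3}$ and has width of order $t^{-5/6}$. Now (P3), with $1+\eta=rz_+$, gives (11). ∎

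Taking $F=\emptyset$ in Theorem 2 yields the multiclass form of (2).

**Corollary 1.** *Let all caps be infinite, and put*
$$b=3(\pi/2)^{2/3}(\Lambda\mu)^{1/6},\qquad b_i=b\,\Big(\sum_{j=1}^N\frac{\lambda_j}{\Lambda}\,\frac{p_i}{p_j}\Big)^{2/3}.$$

- *The Class $i$ sojourn time under DPS satisfies $P(S_i>t)\sim C_it^{-5/6}\exp\big(-(\sqrt\mu-\sqrt\Lambda)^2t-b_it^{1/3}\big)$.*
- *The Class $i$ waiting time under DROS satisfies the same relation with constant $\rho C_i$.*
- *For every choice of weights, $\sum_i\lambda_ib_i^{-3/2}=\Lambda b^{-3/2}$.*

Thus the weights change neither the decay rate nor the power $-5/6$. They trade the coefficients $b_i$ against each other, subject to a conservation law.

## 5 The transform of the saturated system

We start from the branching process representation of processor sharing [8, 16], which goes back to Kingman's analysis of random order service [10] in spirit. We verify the formula that we need directly. It leads to a Riccati system with a saddle-node bifurcation at $\sigma=0$. The coordinate $Z$ and the passage time of order $|\sigma|^{-1/2}$ used below are familiar from the study of such bifurcations [13, 14].

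**Lemma 3.** *If $\kappa\ge0$ and $\eta>0$, there are $\sigma_0$ and $\Psi_n$ satisfying (P1)–(P3).*

*Proof.* Vectors in this proof are indexed by $U$.

*Step 1: the differential equation.* Put $\ell(x)=\sum_j\lambda_jx_j/\lambda_0$, and let $x(v)$ solve
$$x_j'=p_j\big(\xi(1+x_j)-x_j\big),\qquad \xi=\ell(x)-\sigma,\qquad x_j(0)=r-1. \tag{14}$$
Define
$$G(v)=\exp\Big(m\int_0^v\xi\Big),\qquad G_n=G\prod_j(1+x_j)^{n_j},\qquad \phi_v(n)=r^{-n_0}e^{-\kappa v}G_n(v).$$
Then $\phi_0=1$. Since $\sum_j\lambda_j((1+x_j)/r-1)-s=\mu+\nu(\xi-1)$, substitution gives
$$D^*(Q^*-s)\phi_v=\nu\Big[-\kappa+m\xi+\sum_jp_jn_j\Big(\xi-\frac{x_j}{1+x_j}\Big)\Big]\phi_v=\nu\,\partial_v\phi_v. \tag{15}$$
For real $\sigma\ge0$ and $v\ge0$, the solution stays in $[-1,0]^U$, because the vector field does not point outwards on any face.

*Step 2: coordinates near the origin.* Use the inner product $\langle x,\tilde x\rangle=\sum_j\lambda_jx_j\overline{\tilde x_j}/(\lambda_0p_j)$. Because $p_*=1$, the all-ones vector $\mathbf 1$ has norm one and $p-\mathbf 1\perp\mathbf 1$. The operator $(\mathcal Ax)_j=p_j(x_j-\ell(x))$ is self-adjoint, and
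$$\langle\mathcal Ax,x\rangle=\sum_j\frac{\lambda_j}{\lambda_0}|x_j-\ell(x)|^2 .$$
So $\mathcal A\ge a_*>0$ on $\mathbf 1^\perp$. For $\sigma\in H$, define $\chi$ by $\chi^2=\sigma+\sigma^2/4$ and $0\le\arg\chi\le\pi/2$; put $\chi=0$ for $\sigma=0$. Write
$$x=(y+\sigma/2)\mathbf 1+qk,\qquad q=y^2-\chi^2,\qquad k\perp\mathbf 1 .$$
These are valid coordinates where $q\neq0$. If $|U|=1$, then $k=0$ and all statements about $k$ are void.

From (14), $y'=(\ell(x)-\sigma/2)^2-\chi^2$ and
$$x_j'/q=p_j-(\mathcal Ak)_j+p_j\big[(y+\sigma/2)\ell(k)+(y-\sigma/2)k_j+q\ell(k)k_j\big].$$
Hence
$$y'=q\omega,\qquad \omega=1+2y\ell(k)+q\ell(k)^2,\qquad k'=p-\mathbf 1-\mathcal Ak+\mathcal E, \tag{16}$$
where $\mathcal E\perp\mathbf 1$ is a polynomial in $(y,k,\sigma)$ that vanishes when $y=\sigma=0$. Since $q'=2y\omega q$, a nonzero $q$ stays nonzero. For bounded $y$ and $k$,
$$\xi=y-\sigma/2+q\ell(k)=\frac{q'}{2q}+O(|q|+|\chi|^2). \tag{17}$$

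Consider first $\sigma=0$ and real $v\ge0$. Then $x\in[-1,0]^U\setminus\{0\}$, so $-y\asymp\|x\|\asymp-\ell(x)$. From $y'=\ell(x)^2$ we get $-y\asymp(1+v)^{-1}$. The component $y^2k$ of $x$ satisfies $(y^2k)'=-\mathcal A(y^2k)+O((1+v)^{-2})$, so it is $O((1+v)^{-2})$. Thus $k$ is bounded on this trajectory. Fix $R$ larger than this bound and larger than $2(\|p-\mathbf 1\|+1)/a_*$.

Choose $\delta_1>0$ so that the following hold on $\mathcal N=\{|y|\le\delta_1,\ \|k\|\le R\}$ for all small $\sigma$:

- $|x_j|\le\eta$, $|\omega-1|\le1/5$ and $\|\mathcal E\|\le1$.
- The Jacobian in $k$ of $(p-\mathbf 1-\mathcal Ak+\mathcal E)/\omega$ is within $a_*/2$ of $-\mathcal A$.

When $v$ moves in a direction $e^{\mathrm i\theta}$ with $|\theta|\le\pi/4$, the norm $\|k\|$ decreases at every point of $\mathcal N$ with $\|k\|=R$. So $\mathcal N$ can be left only through $|y|=\delta_1$.

Take $\delta<1-r$ small compared with $\delta_1$, and then $\sigma_0$ small, with $|\chi|\le\delta/2$. By the implicit function theorem there is an analytic function $v_-(\sigma)$, real for real $\sigma$, such that the solution exists on the segment $[0,v_-]$ and $y(v_-)=-\delta$. For small $\sigma_0$ we have $|1+x_j|\le1+\eta$ on this segment, and $\|k(v_-)\|<R$.

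*Step 3: estimates on rays.* Let $\sigma\in H$, $|\theta|\le\pi/4$ and $|\arg(\chi e^{\mathrm i\theta})|\le\pi/4$. Call $v_0$ *admissible* if, at $v_0$,
$$y\in[-\delta,\delta],\qquad y\operatorname{Re}\chi\le0,\qquad q\ne0,\qquad \|k\|\le R .$$
We claim that the solution then stays in $\mathcal N$ on the whole ray $v=v_0+\tau e^{\mathrm i\theta}$, $\tau\ge0$, and that
$$|q(v)|\le\min\big(C_0|q(v_0)|e^{-|\chi|\tau},\,4\tau^{-2}\big),\qquad |G_n(v)|\le C|G(v_0)|(1+\eta)^{n_0}e^{-m|\chi|\tau/4}. \tag{18}$$
Here $C_0$ is an absolute constant.

Let $Z=\frac12\log\frac{y-\chi}{y+\chi}$, continued along the ray. Then $Z'=\chi\omega$, $q=\chi^2/\sinh^2Z$, and $\operatorname{Re}Z(v_0)\ge0$. As long as the solution is in $\mathcal N$,
$$\operatorname{Re}Z(v)\ge\operatorname{Re}Z(v_0)+|\chi|\tau/2,\qquad |Z(v)-Z(v_0)|\le2|\chi|\tau .$$
Let $d(Z)$ be the distance from $Z$ to $\mathrm i\pi\mathbb Z$. Since $d(Z)\ge\operatorname{Re}Z$, these inequalities give $d(Z(v_0))\le5d(Z(v))$. For $\operatorname{Re}Z\ge0$ we have $|\sinh Z|\asymp e^{\operatorname{Re}Z}\min(1,d(Z))$ and $|\sinh Z|\ge\operatorname{Re}Z$. The bound on $q$ follows.

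That bound gives $|y|^2\le|q|+|\chi|^2\le(2C_0+1)\delta^2<\delta_1^2$, so the solution never leaves $\mathcal N$. It also gives $\int_0^\infty|q|\,d\tau\le C$. Hence, by (17),
$$|G(v)/G(v_0)|\le C\,|q(v)/q(v_0)|^{m/2}e^{C|\chi|^2\tau},$$
which yields the bound on $G_n$ for small $\sigma_0$.

The flow of (14) is holomorphic in $v$. Solutions on a continuous family of such rays, issuing from one trajectory, therefore form an analytic function on the region swept out. By (18) and Cauchy's theorem, we may rotate or slide these rays in integrals of $e^{-\kappa v}G_n$.

*Step 4: proof of (P1) and (P2).* The point $v_-$ is admissible, and $\theta=-\pi/4$ is allowed for every $\sigma\in H$. Define
$$\Psi_n(\sigma)=\int e^{-\kappa v}G_n(v)\,dv$$
along $[0,v_-]$ followed by that ray. Then (P1) follows from (18).

For $\sigma>0$, rotate the ray to $\theta=0$. On the real axis $0\le G_n\le G$, so the function $r^{-n_0}\Psi_n$ belongs to $\mathcal B$. Integrating (15) gives $(s-Q^*)(r^{-n_0}\Psi_n)=\nu/D^*$. Since $Q^*1=-\mu p_i/D^*$ and $\nu=\mu r$, we get $(s-Q^*)(1-p_ir^{-n_0-1}\Psi_n)=s$. This is (P2).

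*Step 5: the passage through the origin.* Let $\sigma<0$, so that $\chi$ is imaginary and $q=y^2+|\chi|^2$. For real $v\ge v_-$, the variable $y$ increases through $[-\delta,\delta]$ while $\|k\|\le R$. Let $v_c$ and $v_+$ be the times at which $y=0$ and $y=\delta$. Every $v_0\in[v_-,v_+]$ is admissible, and the integrand is real on the real axis. Hence
$$\operatorname{Im}\Psi_n(\sigma)=\operatorname{Im}\int_{v_0}^{v_0+\infty e^{-\mathrm i\pi/4}}e^{-\kappa v}G_n(v)\,dv. \tag{19}$$
We claim that, as $\sigma\uparrow0$,
$$|\chi|^{-m}G(v_c),\qquad G(v_+),\qquad \exp(v_+-\pi/|\chi|)\qquad\text{have limits in }(0,\infty). \tag{20}$$

Regard $k$ as a function of $y$. On $[-\delta,0)$ it converges, by continuous dependence on $\sigma$. On compact subsets of $(0,\delta]$ these functions are bounded and equicontinuous, and every limit solves the equation for $\sigma=0$. By the Jacobian bound in Step 2, two limits $k$ and $\tilde k$ satisfy
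$$\frac d{dy}\|k-\tilde k\|^2\le-\frac{a_*}{y^2}\|k-\tilde k\|^2 .$$
Both are bounded, and $y^{-2}$ is not integrable at $0$, so $k=\tilde k$. Thus $k(y)$ converges to a limit $k_\infty(y)$ for every $y\ne0$.

By (16) and (17), the $y$-derivative of $\log(Gq^{-m/2})$ is uniformly bounded, and it converges for $y\neq0$. Dominated convergence gives the first two limits in (20).

For the third, put $\ell_1=\ell\circ\mathcal A^{-1}$ on $\mathbf 1^\perp$ and $c_1=\ell_1(p-\mathbf 1)$. Let
$$\Theta=\frac1{|\chi|}\arctan\frac y{|\chi|}-v+2y\,\ell_1(k)-c_1\log q .$$
By (16),
$$\Theta'=q\ell(k)^2+2q\omega\,\ell_1(k)+2y\,\ell_1(\mathcal E)-2c_1y(\omega-1)=O(q).$$
So $d\Theta/dy$ is also uniformly bounded and converges for $y\ne0$. Therefore $\Theta(v_+)-\Theta(v_-)$ converges. The logarithms cancel in this difference, and $\frac2{|\chi|}\arctan\frac\delta{|\chi|}=\frac\pi{|\chi|}-\frac2\delta+o(1)$. This proves (20).

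*Step 6: proof of (P3) for $\kappa=0$.* Take $v_0=v_c$ in (19) and substitute $v=v_c+\zeta/|\chi|$. By (18), $y=O(|\chi|)$ on the ray, so $x\to0$ and $\omega\to1$. The function $Y=y/|\chi|$ solves $dY/d\zeta=(1+Y^2)\omega$ with $Y(0)=0$. Hence $Y\to\tan\zeta$ and $G_n(v)/G(v_c)\to(\cos\zeta)^{-m}$.

By (18) and (20), $|\chi|^{1-m}\operatorname{Im}\Psi_n$ has modulus at most $C(1+\eta)^{n_0}$. By dominated convergence, it tends to a positive multiple of
$$\operatorname{Im}\int_0^{\infty e^{-\mathrm i\pi/4}}(\cos\zeta)^{-m}d\zeta=-\int_0^\infty(\cosh\tau)^{-m}d\tau\ne0 .$$
Since $|\chi|^2\sim|\sigma|$, this is (P3).

*Step 7: proof of (P3) for $\kappa>0$.* Take $v_0=v_+$ in (19), and note that $1/|\chi|=|\sigma|^{-1/2}+o(1)$. By (18), (20) and dominated convergence, the ratio in (P3) obeys the required bound and tends to a positive multiple of
$$\operatorname{Im}\int_0^{\infty e^{-\mathrm i\pi/4}}e^{-\kappa v}G_n(v)\,dv. \tag{21}$$
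Here, and for the rest of the proof, $x$, $y$ and $G$ refer to the solution for $\sigma=0$ with $y(0)=\delta$, $k(0)=k_\infty(\delta)$ and $G(0)=1$. It remains to show that (21) is nonzero for some $n$.

By Step 5, this solution exists and lies in $\mathcal N$ for all real $v\le0$. There $y\asymp(1+|v|)^{-1}$ and $G\asymp y^m$. For $a\le0$, let $\mathcal C(a)$ be the contour formed by the two rays $a+\tau e^{\pm\mathrm i\pi/4}$, traversed downwards. Apply Step 3 to the initial data $(y(a),k(a))$, let $\sigma\uparrow0$, and use complex conjugation. This shows that the solution extends along $\mathcal C(a)$ within $\mathcal N$, with
$$|y|\le\min(Cy(a),\,2/\tau),\qquad |G|\le CG(a).$$
Moreover $(-1/y)'=\omega$ and $|\omega-1|\le1/5$. So along each ray $\operatorname{Re}(1/y)$ decreases and $\operatorname{Im}(1/y)$ is strictly monotone. In particular, $y$ is real only for real $v$.

Suppose that (21) vanishes for all $n$. The products $\prod_j(1+x_j)^{n_j}$ span all polynomials in $x$, and $y$ is linear in $x$. Hence $\int_{\mathcal C(a)}e^{-\kappa v}G\,y^j\,dv=0$ for every integer $j\ge0$. This holds first for $a=0$, and then for all $a\le0$ by Cauchy's theorem. For $b<0$ and $a\ne b$, consider
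$$I(a,b)=\int_{\mathcal C(a)}\frac{e^{-\kappa v}G(v)}{y(v)-y(b)}\,dv .$$
If $a$ is sufficiently negative, then $|y|\le y(b)/2$ on $\mathcal C(a)$, and a geometric series shows that $I(a,b)=0$. Moving $a$ to $0$ crosses only the simple pole at $v=b$. Since $\kappa>0$,
$$|I(0,b)|=2\pi e^{-\kappa b}G(b)/y'(b)\to\infty\qquad\text{as }b\to-\infty.$$
On $\mathcal C(0)$, however, $\operatorname{Re}(1/y)\le1/\delta$. For $y(b)\le\delta/2$ this gives
$$\frac1{|y-y(b)|}=\frac{|1/y|}{|1-y(b)/y|}\le\frac2{|y|}\le\frac2\delta+4|v| .$$
So $I(0,b)$ stays bounded as $b\to-\infty$. This contradiction proves (P3). ∎

## 6 Discussion

For Poisson arrivals and a common exponential service law, we have found the decay rate of every uncapped class under MPS and MROS. The caps enter only through the products $p_j\alpha_j$. The capped classes can be given a total weight of up to $p_i\sqrt{\rho_0}/(1-\sqrt{\rho_0})$ without lowering the decay rate of an uncapped Class $i$, whatever their load, provided that $\rho<1$. In this range they reduce the coefficient of $t^{1/3}$ instead. The decay rate begins to fall exactly when that coefficient reaches zero.

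Some questions remain open. The constants $C_i$ are shown to be positive and finite, but we do not have them in closed form. When $\kappa_i<0$ and (9) fails, we obtain only the decay rate. We have not treated the tail of a class that is itself capped, since its customers must first wait for a service position. It would also be of interest to allow class-dependent service rates, where (1) fails in general and the two policies need separate analyses.
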